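# Observed Covering Numbers and the Width of the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The width of a Gaussian kernel is commonly tuned on the understanding that a narrower kernel has more capacity. We ask whether this holds for the covering number observed on a given sample of $m$ points. It does not, and we determine by how much it can fail. Allowing a constant factor in the radius, narrowing the kernel can divide the log covering number by a factor of order $(\ln\ln m)^2$, and never by more. The worst case occurs for every prescribed ratio of widths. The bound is independent of the input dimension, whereas the known comparison between two widths is exponential in it. We also show that a narrower kernel shatters the same sets with at least nine tenths of the margin, and that entropy rates $\epsilon^{-p}$ always pass from narrow to wide kernels exactly when $p\ne2$.

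## 1 Introduction

Schölkopf, Shawe-Taylor, Smola and Williamson [13] select the width of a Gaussian kernel by bounding, at each width, the covering number observed on the training set. That number controls the error of large margin classifiers [14], and they estimate it from the eigenvalues of the Gram matrix. They explain their experiments by the faster eigenvalue decay of wide kernels. This raises a question which does not seem to have been asked. On a fixed sample, is the observed covering number of a wider kernel really smaller?

The function classes are not nested. The closest result we know says that, in dimension $d$, the unit ball at width $\sigma$ lies in $(\sigma/\tau)^{d/4}$ times the unit ball at width $\tau<\sigma$ (see [16] and [3, Theorem 7]). For the $16\times16$ images used in [13], halving the width then costs a factor $2^{64}$. Estimates such as those of [15] give upper bounds at each width separately, and do not compare the true values on a given sample. We prove a comparison which depends on neither the dimension nor the ratio of the widths, and construct samples showing that its dependence on the sample size is optimal.

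## 2 Background Results

Fix a sample $\mathbf X=(x_1,\dots,x_m)$ in a Euclidean space of any dimension. Let
$$k_\sigma(x,x')=\exp(-\|x-x'\|^2/\sigma)=\langle\Phi_\sigma(x),\Phi_\sigma(x')\rangle,\qquad \mathcal F_\sigma=\{x\mapsto\langle w,\Phi_\sigma(x)\rangle:\|w\|\le1\},$$
and let $G_\sigma=[k_\sigma(x_i,x_j)]$ be the Gram matrix. We write $D$ for the Euclidean unit ball and $g$ for a standard Gaussian vector in the space under consideration. The restriction of $\mathcal F_\sigma$ to $\mathbf X$ is the ellipsoid $G_\sigma^{1/2}D\subset\mathbb R^m$. The letter $C$ denotes absolute constants, which may change from line to line.

**Definition 2.1 (Covering Numbers)** *For sets $K$ and $B$, let $N(K,B)$ be the least number of translates of $B$ that cover $K$. The* observed covering number *at width $\sigma$ is*
$$\mathcal N_\sigma(\epsilon)=\mathcal N(\epsilon,\mathcal F_\sigma,\mathbf X):=N\big(G_\sigma^{1/2}D,[-\epsilon,\epsilon]^m\big).$$

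**Definition 2.2 (Fat-Shattering)** *A class $\mathcal F$* $\gamma$-shatters *$\mathbf X$ if there are levels $l_1,\dots,l_m$ such that for each $y\in\{\pm1\}^m$ some $f\in\mathcal F$ has $y_i(f(x_i)-l_i)\ge\gamma$ for all $i$.*

Covering numbers can be bounded through Gaussian small ball probabilities.

**Lemma 2.3 (Kuelbs and Li [7])** *For every positive semidefinite $m\times m$ matrix $G$ and all $t,u>0$,*
$$N\big(G^{1/2}D,[-2t/u,2t/u]^m\big)\le \frac{e^{u^2/2}}{\Pr\{\|G^{1/2}g\|_\infty\le t\}}.$$

**Proof:** The set $B=\{z:\|G^{1/2}z\|_\infty\le t\}$ is symmetric, so $\Pr\{g\in z+B\}\ge e^{-\|z\|^2/2}\Pr\{g\in B\}$. Take a maximal family of points $z\in uD$ with the sets $z+B$ disjoint. Its size is at most the right hand side, and the sets $z+2B$ cover $uD$. ∎

We write $K^\circ$ for the polar of $K$, and $\omega(K)=\mathbb E\sup_{z\in K}\langle g,z\rangle$ for its Gaussian width.

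**Theorem 2.4 (Artstein, Milman and Szarek [2])** *There are absolute constants $\alpha,\beta\ge1$ such that, for every symmetric convex body $K$ in a Euclidean space and every $\epsilon>0$,*
$$N(K,\alpha\epsilon D)\le N(D,\epsilon K^\circ)^\beta.$$

The remaining tools are classical; see for example [8].

**Lemma 2.5 (Gaussian Inequalities)**

1. *(Concentration) If $\varphi$ is $\ell$-Lipschitz, each tail of $\varphi(g)-\mathbb E\varphi(g)$ beyond $t$ has probability at most $e^{-t^2/2\ell^2}$. The maximum of $M$ such centred variables has expectation at most $\ell\sqrt{2\ln M}$.*
2. *(Anderson) If $B$ is symmetric and convex, then $\Pr\{g\in z+B\}\le\Pr\{g\in B\}$ for all $z$.*
3. *(Dudley) $\omega(K)\le C\int_0^\infty\sqrt{\ln N(K,tD)}\,dt$.*
4. *(Dual Sudakov) $\ln N(G^{1/2}D,[-\epsilon,\epsilon]^m)\le C\epsilon^{-2}(\mathbb E\|G^{1/2}g\|_\infty)^2$.*
5. *(Chevet and Gordon) If a norm satisfies $\|\cdot\|_E\le\|\cdot\|_2$, and $Z$ is a matrix with $Q$ columns and independent standard Gaussian entries, then $\mathbb E\sup_{w\in D}\|Zw\|_E\le\mathbb E\|g\|_E+\sqrt Q$.*

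## 3 Gram Matrices at Two Widths

Put $H(\theta)=[e^{-\theta\|x_i-x_j\|^2}]$, so that $G_\sigma=H(1/\sigma)$. The results of this section come from the identity
$$H(\theta+h)=H(\theta)\circ H(h),\tag{1}$$
where $\circ$ is the entrywise product. We begin with a quantity which is exactly monotone in the width. The proof is Royen's argument for the Gaussian correlation inequality [12], applied along the path $H(\theta)$.

**Theorem 3.1** *For $0<\tau\le\sigma$ and $t>0$,*
$$\Pr\{\|G_\tau^{1/2}g\|_\infty\le t\}\le\Pr\{\|G_\sigma^{1/2}g\|_\infty\le t\}.$$

**Proof:** For $J\subseteq\{1,\dots,m\}$ let $a_J(\theta)$ be the corresponding principal minor of $H(\theta)$, with $a_\emptyset=1$. Oppenheim's inequality [6] states that $\det(B\circ B')\ge\det B\prod_iB'_{ii}$ for positive semidefinite $B,B'$. By (1), therefore, $a_J'\ge0$.

Let $\mu_\theta$ be the law of $(\xi_i^2/2)_{i\le m}$, where $\xi=H(\theta)^{1/2}g$, and let $F_\theta$ be its distribution function. The Laplace transform of $\mu_\theta$ at $s\in(0,\infty)^m$ is $P_\theta(s)^{-1/2}$, where
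$$P_\theta(s)=\det\big(I+\operatorname{diag}(s)H(\theta)\big)=\sum_Ja_J(\theta)\prod_{i\in J}s_i.$$
The transform of $F_\theta$ is $P_\theta(s)^{-1/2}/\prod_is_i$. Hence for $\theta_0<\theta_1$,
$$\int_{[0,\infty)^m}(F_{\theta_0}-F_{\theta_1})(u)\,e^{-\langle s,u\rangle}du=\frac12\sum_J\int_{\theta_0}^{\theta_1}a_J'(\theta)\,P_\theta(s)^{-3/2}\prod_{i\notin J}s_i^{-1}\,d\theta.\tag{2}$$
Let $\nu_J$ be the product of unit masses at $0$ in the coordinates $i\in J$ and Lebesgue measure on $[0,\infty)$ in the others. Then $P_\theta(s)^{-3/2}\prod_{i\notin J}s_i^{-1}$ is the transform of $\mu_\theta*\mu_\theta*\mu_\theta*\nu_J$. The right hand side of (2) is thus the transform of a nonnegative measure. By uniqueness of Laplace transforms, $F_{\theta_0}\ge F_{\theta_1}$ almost everywhere, and by right continuity everywhere. Evaluate at $(t^2/2,\dots,t^2/2)$. ∎

Mourtada [10] compares small ball probabilities given an expansive map between convex index sets. Here the feature vectors move apart as the kernel narrows, but this supplies no such map between their convex hulls.

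A first consequence is that one width can be certified by the eigenvalues at any narrower width.

**Corollary 3.2** *Let $\tau\le\sigma$ and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $G_\tau$. For all $s,\epsilon>0$,*
$$\ln\mathcal N_\sigma(\epsilon)\le\ln2+\frac12\sum_{j:\lambda_j>s}\ln\frac{\lambda_j}s+\frac{4s\ln(2m)}{\epsilon^2}.\tag{3}$$

**Proof:** Let $G'$ be $G_\tau$ with each eigenvalue above $s$ replaced by $s$. Comparing densities in each eigendirection, the law of $G_\tau^{1/2}g$ is at least $\prod_{\lambda_j>s}(s/\lambda_j)^{1/2}$ times the law of $G'^{1/2}g$. The coordinates of the latter vector have variance at most $s$. Each therefore exceeds $t=\sqrt{2s\ln(2m)}$ in absolute value with probability at most $1/(2m)$. Apply the union bound, Theorem 3.1, and Lemma 2.3 with $u=2t/\epsilon$. ∎

For $\tau=\sigma$ this is a bound of the type given in [13]. The freedom to choose $\tau$ can matter. If $m$ distinct points form $\sqrt m$ tight, well separated clusters of equal size, then (3) with $\tau=\sigma$ is at least of order $\sqrt m$ for $\epsilon\le1$. Letting $\tau\to0$ with $s=1$ gives $O(\epsilon^{-2}\ln m)$.

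Shattering is also nearly monotone. The proof uses the random features of Rahimi and Recht [11].

**Theorem 3.3** *If $\mathcal F_\sigma$ $\gamma$-shatters $\mathbf X$ and $\tau\le\sigma$, then $\mathcal F_\tau$ $\gamma'$-shatters $\mathbf X$ with $\gamma'=\frac{2\sqrt2}\pi\gamma>0.9\gamma$.*

**Proof:** We first check that $\mathcal F_\sigma$ $\gamma$-shatters $\mathbf X$ if and only if
$$a^\top G_\sigma a\ge\gamma^2\|a\|_1^2\quad\text{for all }a\in\mathbb R^m.\tag{4}$$
Given shattering functions $f_y$ and a vector $a$ with signs $y$, put $f=(f_y-f_{-y})/2\in\mathcal F_\sigma$. Then $\gamma\|a\|_1\le\sum_ia_if(x_i)\le(a^\top G_\sigma a)^{1/2}$. Conversely, by comparison of support functions, (4) implies $[-\gamma,\gamma]^m\subseteq G_\sigma^{1/2}D$.

Now let $h=1/\tau-1/\sigma$ and $c_i=\sqrt2\cos(\sqrt{2h}\langle g,x_i\rangle+\phi)$, where $\phi$ is uniform on $[0,2\pi]$ and independent of $g$. Then $\mathbb E\,cc^\top=H(h)$ and $\mathbb E|c_i|=2\sqrt2/\pi$. By (1), (4) and Jensen's inequality,
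$$a^\top G_\tau a=\mathbb E\,(a\circ c)^\top G_\sigma(a\circ c)\ge\gamma^2\,\mathbb E\|a\circ c\|_1^2\ge\frac8{\pi^2}\gamma^2\|a\|_1^2.\qquad∎$$

Passing from shattering to covering by the theorem of Alon *et al.* [1] would compare log covering numbers up to a factor of order $\ln^2(m/\epsilon)$. The true factor is much smaller.

## 4 Main Result

**Theorem 4.1**

1. *There is an absolute constant $C$ with the following property. For any sample $\mathbf X$ of $m$ points, any $0<\tau\le\sigma$ and any $\epsilon>0$, put*
$$L=\ln\ln\big(16\min\{m,\mathcal N_\tau(\epsilon)\}\big).$$
*Then*
$$\ln\mathcal N_\sigma(C\epsilon)\le2L^2\ln\mathcal N_\tau(\epsilon).\tag{5}$$
*More generally, $\ln\mathcal N_\sigma(CL\epsilon/\kappa)\le2\kappa^2\ln\mathcal N_\tau(\epsilon)$ for $1\le\kappa\le L$.*
2. *For all $r>1$ and $A\ge1$ there is $c=c(r,A)>0$ such that, for every $\sigma>0$ and all sufficiently large $m$, some sample of $m$ points and some $\epsilon>0$ satisfy*
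$$\ln\mathcal N_\sigma(A\epsilon)\ge c\,(\ln\ln m)^2\,\ln\mathcal N_{\sigma/r}(\epsilon)>0.\tag{6}$$

Thus the order of the factor in (5) cannot be lowered by enlarging $C$ or by restricting to nearby widths. The second theorem shows that, among polynomial rates, only the rate $\epsilon^{-2}$ of the radius-margin bound is affected.

**Theorem 4.2** *For $p>0$ let $E_p(\sigma)=\sup_{\epsilon>0}\epsilon^p\ln\mathcal N_\sigma(\epsilon)$. If $p\ne2$, there is $C_p$ depending only on $p$ such that $E_p(\sigma)\le C_pE_p(\tau)$ for all samples and all $\tau\le\sigma$. For every $r>1$, the ratio $E_2(\sigma)/E_2(\sigma/r)$ is unbounded over samples.*

The exponent $2$ is also exceptional for the entropy of convex hulls [4, 5]. We prove the upper bounds in this section and the lower bounds in the next.

The plan is to turn a covering number at width $\tau$ into a small ball probability, carry it to width $\sigma$ by Theorem 3.1, and turn it back by Lemma 2.3. Small ball probabilities are sensitive to detail below scale $\epsilon$, so we first thin the sample.

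Write $\mathcal N=\mathcal N_\tau(\epsilon)$. Each class takes both values $\pm1$ at $x_1$. So $\mathcal N=1$ forces $\epsilon\ge1$ and $\mathcal N_\sigma(\epsilon)=1$, and we may assume $\mathcal N\ge2$. Let $b_i=\Phi_\tau(x_i)$ and $K=\operatorname{conv}\{\pm b_i\}$. We work in the span of $K$, where
$$K^\circ=\{w:\max_i|\langle w,b_i\rangle|\le1\}.$$
Two weight vectors whose values on $\mathbf X$ lie in the same cube of radius $\epsilon$ differ by an element of $2\epsilon K^\circ$. With $\delta=4\alpha\epsilon$, this and Theorem 2.4 give
$$N(D,2\epsilon K^\circ)\le\mathcal N,\qquad N\big(K,\tfrac\delta2D\big)\le\mathcal N^\beta.\tag{7}$$
Let $I$ be a maximal set of indices whose vectors $b_i$ are pairwise more than $\delta$ apart. By (7), $|I|\le\min\{m,\mathcal N^\beta\}$. Put
$$K_I=\operatorname{conv}\{\pm b_i:i\in I\},\qquad W=\delta^{-1}\omega(K_I\cap\delta D).$$

**Lemma 4.3** *For all $u>0$,*
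$$\mathcal N_\sigma\big(\delta(1+16W/u)\big)\le\tfrac43e^{u^2/2}\mathcal N.$$

**Proof:** By Markov's inequality, with probability at least $3/4$,
$$g\in4\delta W(K_I\cap\delta D)^\circ\subseteq4W(\delta K_I^\circ+D).$$
The inclusion holds because the polar of the intersection is the closed convex hull of the two polars. Since $2\epsilon K^\circ\subseteq\delta K_I^\circ$, (7) shows that the last set is covered by $\mathcal N$ translates of $8W\delta K_I^\circ$. Anderson's inequality now gives
$$\Pr\Big\{\max_{i\in I}|\langle g,b_i\rangle|\le8W\delta\Big\}\ge\frac3{4\mathcal N}.$$
By Theorem 3.1 applied to the subsample $(x_i)_{i\in I}$, the same bound holds at width $\sigma$. Lemma 2.3 then covers $\mathcal F_\sigma$ on the subsample by at most $\frac43e^{u^2/2}\mathcal N$ cubes of radius $16W\delta/u$.

For every $i$ there is $j\in I$ with $\|b_i-b_j\|\le\delta$. Since $k_\sigma\ge k_\tau$ and both equal $1$ on the diagonal, we also have $\|\Phi_\sigma(x_i)-\Phi_\sigma(x_j)\|\le\delta$. Extend each centre to $\mathbf X$ by giving it at $x_i$ its value at $x_j$. This adds at most $\delta$ to the radius. ∎

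It remains to bound $W$ from a covering number at a single scale. Estimates of this kind are due to Milman and Szarek [9], who lose a factor $(\ln R)^3$ for points in a ball of radius $R$; see also [2, Proposition 5]. We need the following form, which we prove by iterating Maurey's sampling argument.

**Lemma 4.4** *Let $K=\operatorname{conv}\{\pm b_1,\dots,\pm b_m\}$ for arbitrary vectors $b_i$. If $\nu\ge1$, $m\le e^\nu$ and $N(K,\frac12D)\le e^\nu$, then*
$$\omega(K\cap D)\le C\sqrt\nu\,\ln\ln(16m).$$

**Proof:** Let $n=\lceil\nu\rceil$. If $K$ has dimension at most $n$, then $\omega(K\cap D)\le\sqrt n$ and we are done. Otherwise choose $n$ of the $b_i$ in turn, each as far as possible from the span of its predecessors. Let $h_1\ge\dots\ge h_n$ be these distances and $V$ the span of the chosen vectors. Their symmetric convex hull has volume $2^nh_1\cdots h_n/n!$ in $V$, and is covered by at most $e^n$ balls of radius $1/2$. Therefore
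$$(2h_n/n)^n\le e^n2^{-n}(2\pi e/n)^{n/2},$$
which gives $h_n\le3\sqrt n$. Every $b_i$ is within $h_n$ of $V$. The projection $K'$ of $K$ onto $V^\perp$ satisfies the hypotheses, and $\omega(K\cap D)\le\sqrt n+\omega(K'\cap D)$. So we may assume $\|b_i\|\le3\sqrt n$ for all $i$.

Choose $S\subseteq K$ with $|S|\le e^n$ and a map $\pi:K\to S$ with $\|z-\pi(z)\|\le1$. Let $k=\lceil n/\ln(2m)\rceil$, and let $Y$ be the set of averages of $k$ of the vectors $\pm b_i$, repetitions allowed. Then $|Y|\le(2m)^k\le2e^{2n}$. Define
$$\Delta=\{0\}\cup\big\{z-\pi(z):z\in Y\cup\tfrac12(S+S)\big\}\cup\Big\{\tfrac{s-s'}{\|s-s'\|}:s,s'\in S,\ s\ne s'\Big\}.$$
This is a subset of $D$ with at most $4e^{2n}$ elements.

Fix $z\in K$. It is the mean of a random vector with values in $\{\pm b_i\}$. Let $Z$ be the average of $k$ independent copies of that vector, and put
$$Z_0=\pi(Z),\qquad Z_{j+1}=\pi\big(\tfrac12(Z_j+Z_j')\big),$$
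where $Z_j'$ is an independent copy of $Z_j$. The vectors $z-\mathbb EZ_0$ and $\mathbb EZ_j-\mathbb EZ_{j+1}$ all lie in $\operatorname{conv}\Delta$.

The numbers $v_j=(\mathbb E\|Z_j-\mathbb EZ_j\|^2)^{1/2}$ satisfy $v_0\le3\sqrt{\ln(2m)}+1$ and $v_{j+1}\le v_j/\sqrt2+1$. By induction,
$$v_j\le3\cdot2^{-j/2}\sqrt{\ln(2m)}+4.$$
Hence $v_l\le7$ for $l=\lceil\log_2\ln(16m)\rceil$. Some value $s\in S$ of $Z_l$ is within $7$ of $\mathbb EZ_l$. Then $\mathbb E\|Z_l-s\|\le14$, and so $\mathbb EZ_l-s\in14\operatorname{conv}\Delta$. Adding the increments gives
$$z\in s+(l+15)\operatorname{conv}\Delta.$$
If $\|z\|\le1$, this forces $\|s\|\le l+16$. By Lemma 2.5 (1),
$$\omega(K\cap D)\le(l+16)\sqrt{2\ln|S|}+(l+15)\sqrt{2\ln|\Delta|}\le Cl\sqrt n.\qquad∎$$

**Proof of Theorem 4.1 (1):** Apply Lemma 4.4 to $\delta^{-1}K_I$ with $\nu=2\beta\ln\mathcal N$. Since $L\ge1$ and $\ln\ln(16|I|)\le L+\ln\beta$, we get $W\le CL\sqrt{\ln\mathcal N}$. Take $u=\kappa\sqrt{\ln\mathcal N}$ in Lemma 4.3. The radius there is at most $CL\epsilon/\kappa$, and the logarithm of the bound is
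$$\ln\tfrac43+\big(1+\tfrac12\kappa^2\big)\ln\mathcal N\le2\kappa^2\ln\mathcal N.\qquad∎$$

**Proof of Theorem 4.2 for $p\neq2$:** Let $E=E_p(\tau)$. Using (7) at every scale gives $\ln N(K,tD)\le C_pEt^{-p}$ for all $t>0$. If $p<2$, Dudley's inequality for $K_I\cap\delta D$ gives
$$\delta W\le C_p\sqrt E\int_0^\delta t^{-p/2}dt.$$
If $p>2$, apply it instead to $\{\pm b_i:i\in I\}$, a subset of $K$ with at most $\mathcal N^{\beta+1}$ points:
$$\delta W\le\omega(K_I)\le C\delta\sqrt{\ln\mathcal N}+C_p\sqrt E\int_\delta^\infty t^{-p/2}dt.$$
In both cases $W^2\le C_pE\epsilon^{-p}$. Lemma 4.3 with $u=W$ gives $\ln\mathcal N_\sigma(68\alpha\epsilon)\le C_pE\epsilon^{-p}$. ∎

## 5 An Extremal Sample

The sample will consist of many small clusters. On each cluster a function of the class is almost affine, and its slope has a part common to all clusters and a part private to that cluster. The private parts share one norm budget, which makes them cheap to cover. The common part is tested by every cluster at once, and becomes expensive to cover once its amplitude passes a threshold. Narrowing the kernel reduces that amplitude.

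Fix $r>1$ and $A\ge1$. Define $\rho\in(0,1)$ and $\eta$ by
$$\rho^{(1-r)/2}=672A\sqrt r,\qquad\eta=\frac1{9r}.$$
Let $n$ be an integer, large in terms of $r$ and $A$, and put
$$T=\{n+1,\dots,n^2\},\quad\Lambda=\sum_{j\in T}\frac1j,\quad M=16n,\quad Q=\lceil\rho^rn^2\Lambda^2\rceil,\quad\zeta=\frac\Lambda{\sqrt Q}.$$
Since $\Lambda=\ln n+O(1)$, for large $n$ we have
$$n^2\le Q\le n^2\Lambda^2,\qquad\frac1{2n}\le\rho^{r/2}\zeta\le\frac1n.\tag{8}$$
For $z=(z_1,\dots,z_M)$ with blocks $z_b\in\mathbb R^T$, define
$$\|z\|_*=\max_{b\le M}\sum_{j\in T}\frac{|z_{bj}|}j,$$
and let $U$ be the unit ball of this norm. Because $\sum_{j\in T}j^{-2}\le1/n$, each of the $M$ sums is $n^{-1/2}$-Lipschitz. By Lemma 2.5 (1), a centred Gaussian vector $\xi$ whose blocks each have covariance at most the identity satisfies
$$\mathbb E\|\xi\|_*\le\sqrt{2/\pi}\,\Lambda+\sqrt{2\ln(M)/n}\le\Lambda.\tag{9}$$

The first lemma handles the private parts. Note that $\Lambda$ does not appear in it.

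**Lemma 5.1** *For every integer $q\ge M$, $\ \ln N(D,2q^{-1/2}U)\le9q$.*

**Proof:** For $z\in D$ let $j_b=\lfloor q\|z_b\|^2\rfloor+1$. Then $\sum_bj_b\le2q$, so at most $\binom{2q}M\le4^q$ sequences $(j_b)$ occur. Fix the sequence and a block $b$.

Replace the coordinates $j>j_b$ by zero. By the Cauchy–Schwarz inequality, their contribution to the weighted sum is at most $\|z_b\|/\sqrt{j_b}\le q^{-1/2}$.

For $j\le j_b$ write $\sqrt q\,z_{bj}=a_j+u_j$, where the integer $a_j$ is obtained by rounding towards zero. Then $\sum_j|a_j|\le j_b$, which leaves at most $2^{j_b}\binom{2j_b}{j_b}\le8^{j_b}$ possibilities for $(a_j)$. Approximate $u_j\in[-1,1]$ to within $j/j_b$ by one of $\lceil j_b/j\rceil\le2j_b/j$ fixed values. This gives at most $(2j_b)^{j_b}/j_b!\le(2e)^{j_b}$ possibilities, and a weighted error of at most $q^{-1/2}$.

The total number of approximants is at most $4^q(16e)^{2q}\le e^{9q}$. ∎

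The second lemma provides the threshold for the common part.

**Lemma 5.2** *For large $n$ there is a linear map $\Gamma=(\Gamma_1,\dots,\Gamma_M)$, with $\Gamma_b:\mathbb R^Q\to\mathbb R^T$, such that*

1. *each $\Gamma_b$ has Euclidean operator norm at most $3$;*
2. *$\Gamma D\subseteq4(D+\zeta U)$;*
3. *$\Gamma D$ contains $2^Q$ points whose pairwise distances in $\|\cdot\|_*$ exceed $\zeta/8$.*

**Proof:** Let the entries of $\Gamma$ be independent centred Gaussians of variance $1/Q$. Since $|T|\le Q$, Lemma 2.5 (5) gives $\mathbb E\|\Gamma_b\|\le2$. By concentration, the first property fails with probability at most $Me^{-Q/2}$.

The norm $\|\cdot\|_E$ with unit ball $D+\zeta U$ is bounded both by $\|\cdot\|_2$ and by $\|\cdot\|_*/\zeta$. So (9) gives $\mathbb E\|g\|_E\le\sqrt Q$, and Lemma 2.5 (5) gives $\mathbb E\sup_{w\in D}\|\Gamma w\|_E\le2$. The second property therefore fails with probability at most $1/2$.

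By comparison of volumes, the unit ball of $\mathbb R^Q$ contains $2^Q$ points at pairwise distances at least $1/2$. For two of them, $\Gamma(w-w')$ has the law of $\|w-w'\|g/\sqrt Q$. The $M$ weighted sums defining $\|g\|_*$ are independent, with mean $\sqrt{2/\pi}\,\Lambda>3\Lambda/4$. By concentration and (8),
$$\Pr\{\|g\|_*\le\Lambda/4\}\le e^{-Mn\Lambda^2/8}\le e^{-2Q}.$$
So the third property fails with probability at most $4^Qe^{-2Q}$. For large $n$ the three failure probabilities sum to less than $1$. ∎

**Proof of Theorem 4.1 (2):** By rescaling the sample we may take $\sigma=2$. The two widths are then $2/t$ with $t\in\{1,r\}$. For $b\le M$ and $y\in\{\pm1\}^T$ let
$$v_{b,y}=\Gamma_b^\top(y_j/j)_{j\in T},\qquad x_{b,y}=\big(\sqrt{\ln(1/\rho)}\,e_b,\ \eta v_{b,y}\big)\in\mathbb R^M\times\mathbb R^Q.$$
These $m_n=16n\,2^{n^2-n}$ points form the sample. By Lemma 5.2 (1), $\|v_{b,y}\|^2\le9/n$.

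We first describe the restricted classes. With $e_0,\dots,e_M$ orthonormal, put
$$\phi_t(b)=\rho^{t/2}e_0+\sqrt{1-\rho^t}\,e_b,\qquad\Psi(u)=e^{-\|u\|^2/2}\Big(1,u,\frac{u^{\otimes2}}{\sqrt{2!}},\dots\Big).$$
We have $\langle\Psi(u),\Psi(u')\rangle=e^{-\|u-u'\|^2/2}$, and the unit vectors $\phi_t(b)$ have pairwise inner products $\rho^t$. So the vectors $\phi_t(b)\otimes\Psi(\sqrt t\,\eta v_{b,y})$ have Gram matrix $G_{2/t}$. For $a=\|u\|^2$, the inequality $e^{-a/2}\ge1-a/2$ gives
$$\|\Psi(u)-(1,u,0,\dots)\|^2=2+a-2e^{-a/2}(1+a)\le a^2.$$
Replacing $\Psi(u)$ by $(1,u,0,\dots)$ thus moves each feature vector by at most $9t\eta^2/n\le\eta/n$. Hence on the sample every function in $\mathcal F_{2/t}$ is within $\eta/n$ of a function of the following form, and conversely:
$$x_{b,y}\mapsto\langle w',\phi_t(b)\rangle+\sqrt t\,\eta\sum_{j\in T}\frac{y_jz_{bj}}j,\qquad z=\rho^{t/2}\,\Gamma w_0+\sqrt{1-\rho^t}\,(\Gamma_bw_b)_{b\le M}.\tag{10}$$
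Here $\|w'\|^2+\sum_{b=0}^M\|w_b\|^2\le1$. The supremum norm over the sample of the second term in (10) is exactly $\sqrt t\,\eta\|z\|_*$.

Consider the narrow kernel, $t=r$. By Lemma 5.2 and (8),
$$z\in4\rho^{r/2}(D+\zeta U)+3D\subseteq7D+\tfrac4nU.$$
Lemma 5.1 with $q=n^2$ covers this set by at most $e^{9n^2}$ translates of $\frac{18}nU$. The first term in (10) depends only on $b$ and lies in $[-1,1]$. It is covered at radius $\eta/n$ by $\lceil n/\eta\rceil^M$ functions. With $\epsilon=20\sqrt r\,\eta/n$, we obtain for large $n$
$$0<\ln\mathcal N_{2/r}(\epsilon)\le9n^2+16n\ln\lceil n/\eta\rceil\le10n^2,\tag{11}$$
where the first inequality holds because $\epsilon<1$.

Now consider the wide kernel, $t=1$. In (10) set all parameters except $w_0$ to zero. Lemma 5.2 (3) gives $2^Q$ functions in $\mathcal F_2$ whose pairwise distances on the sample exceed
$$\frac{\eta\sqrt\rho\,\zeta}8-\frac{2\eta}n\ \ge\ \frac\eta n\Big(\frac{\rho^{(1-r)/2}}{16}-2\Big)=\frac\eta n(42A\sqrt r-2)\ \ge\ 2A\epsilon.$$
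Therefore
$$\ln\mathcal N_2(A\epsilon)\ge Q\ln2\ge\rho^rn^2\Lambda^2\ln2.\tag{12}$$

By (11) and (12), the ratio of the log covering numbers is at least $\frac{\ln2}{10}\rho^r\Lambda^2$. Given a large $m$, choose $n$ with $m_n\le m<m_{n+1}$ and pad the sample by repeating points. This changes no covering number. Since $\Lambda/\ln\ln m\to1/2$, inequality (6) follows. ∎

**Proof of Theorem 4.2 for $p=2$:** Take the same sample of $m_n$ points. By (12),
$$E_2(2)\ge(A\epsilon)^2Q\ln2\ge\frac{3A^2}r\rho^r\Lambda^2.$$
At width $2/r$ the restricted class lies in the sum of four ellipsoids. Three are generated by $w'$, by $w_0$ and by $(w_1,\dots,w_M)$ in (10). The fourth is generated by the differences between the true and the approximate feature vectors.

For the first, second and fourth we use Lemma 2.5 (4). The expected Gaussian suprema are at most
$$\sqrt{2\ln(2M)},\qquad3\sqrt r\,\eta\rho^{r/2}\Lambda\le\rho^{r/2}\Lambda,\qquad\frac\eta n\sqrt{2\ln(2m_n)}\le1,$$
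respectively, where the middle bound comes from (9) and Lemma 5.2 (1).

For the third, since $3\sqrt r\,\eta\le1$, it suffices to bound $\ln N(D,sU)$ for all $s>0$. This vanishes for $s\ge n^{-1/2}$. For smaller $s$ it is at most $C/s^2$, by Lemma 5.1 with $q=\lceil16/s^2\rceil$.

Covering each of the four ellipsoids at a quarter of the radius gives
$$E_2(2/r)\le C(\rho^r\Lambda^2+\Lambda)\le2C\rho^r\Lambda^2$$
for large $n$, with $C$ absolute. So $E_2(2)/E_2(2/r)\ge3A^2/(2Cr)$, and $A$ was arbitrary. ∎

## 6 Conclusions

Widening a Gaussian kernel can increase the log covering number observed on a sample. Up to constant factors in the radius, the largest possible increase is by a factor of order $(\ln\ln m)^2$. This growth is slow enough to support the use of the width as a capacity parameter in any input dimension. In particular, every bound on the observed covering number at one width, however obtained, yields a bound at all larger widths.

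Several points remain open. We have not optimized the constants, and $c(r,A)$ is so small that Section 5 says nothing about samples of practical size. Those samples lie in dimension of order $\ln m\,(\ln\ln m)^2$, and we do not know whether $L$ in (5) can be replaced by the logarithm of the dimension. We have shown the trade-off in Theorem 4.1 (1) to be optimal only at $\kappa=L$. Finally, we do not know whether the constant $2\sqrt2/\pi$ in Theorem 3.3 can be raised to $1$.
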